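# Sharp Inner Budgets for Risk Quantification in Steady-State Simulation under Input Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Liu and Zhou proved that nested estimators of the Value-at-Risk (VaR) and Conditional Value-at-Risk (CVaR) of a mean response are asymptotically normal. Their theorem gives each of $N$ input scenarios $M\gtrsim\sqrt N$ i.i.d. inner samples and needs a strong joint-density assumption. We construct estimators that are asymptotically normal, with the same variances and no bias, under conditions no stronger than their weak assumption. The inner output may be dependent and may carry an initial transient. We also determine how large the average number $M$ of outputs per scenario must be. For CVaR the condition is $M/K^2\to\infty$. Here $K=1$ for unbiased runs, $K=\log^*N$ for a geometrically decaying transient, $K=\log\log N$ for a bias inversely proportional to the run length, and $K=\log N$ when only the mean squared error is controlled. For VaR the condition is $M/N^{1/4}\to\infty$ in the first three cases and $M/(N^{1/4}\log^2N)\to\infty$ in the last. No adaptive procedure attains these limits uniformly over the model class with a smaller budget. Under the same conditions we obtain valid confidence intervals.

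## 1. Introduction and Motivation

The input parameter $\theta$ of a simulation model is usually fitted to limited data. Once the remaining uncertainty is described by a belief distribution, the mean response $H(\theta)$ becomes a random variable. Its VaR and CVaR then measure how poor the true performance may plausibly be. Since $H(\theta)$ must itself be simulated, estimation is nested: one draws $N$ scenarios and simulates the system at each of them.

Zhu, Liu and Zhou [20] analyzed the estimators that average $M$ i.i.d. responses per scenario. By their main theorem, if $N/M^2$ converges, then the errors multiplied by $\sqrt N$ are asymptotically normal. The limiting variances are those one would have if $H$ were known, and the limiting means are proportional to $\lim\sqrt N/M$. Their confidence intervals (CIs) are valid when $N=o(M^2)$. These results require a "Strong Assumption" on the joint density of $H(\theta)$ and the normalized inner error. Their "Weak Assumption" asks only for a second moment and a positive density of $H(\theta)$ that is continuously differentiable near the quantile. Under it they prove consistency alone, with $M\to\infty$ taken first.

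Many applications fall outside this theory. Consider the long-run fraction of lost orders in a queue, which is the main example of [20]. The outputs are binary, so the inner error has no density. Successive outputs of a run are dependent. The queue does not start in steady state, so every finite run is biased, by an amount that varies with the scenario. We ask how much inner simulation normality requires in such a setting.

The table gives the answer under second-moment and smoothness conditions corresponding to the Weak Assumption. We write $M\gg x$ for $M/x\to\infty$, and $\log^*$ for the iterated logarithm.

| Bias of a run of length $n$ | CVaR | VaR |
|---|---|---|
| zero (includes i.i.d. output) | $M\gg1$ | $M\gg N^{1/4}$ |
| geometric in $n$ | $M\gg(\log^*N)^2$ | $M\gg N^{1/4}$ |
| $O(n^{-b/2})$ with $b>1$ | $M\gg(\log\log N)^2$ | $M\gg N^{1/4}$ |
| $O(n^{-1/2})$ | $M\gg\log^2N$ | $M\gg N^{1/4}\log^2N$ |

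For comparison, the centered limits in [20] need $M\gg N^{1/2}$ in both columns, together with i.i.d. output and the Strong Assumption. This paper makes three contributions.

1. We construct nested estimators that are asymptotically normal under the conditions in the table, and we give valid CIs. The theorem covers general bias profiles, degrees of smoothness and variance conditions.
2. We prove that each condition is necessary for normality to hold uniformly over the model class, for every adaptive procedure. In particular, even a geometrically decaying transient rules out the canonical Monte Carlo rate for CVaR. The loss is a factor of exact order $\log^*$.
3. We verify our assumptions for the sharing economy model of [20], with its dependent, binary and nonstationary output.

The closest earlier results concern i.i.d. inner samples. Gordy and Juneja [12] derived the bias expansion on which [20] rests. Broadie, Du and Moallemi [2] concentrated inner sampling near the threshold. Giles and Haji-Ali [8] reached accuracy $\varepsilon$ at cost $\varepsilon^{-2}\log^2\varepsilon$ for loss probabilities and $\varepsilon^{-2}$ for CVaR, assuming uniformly bounded normalized conditional moments of order above two. Multilevel stochastic approximation estimates VaR at cost $\varepsilon^{-8/3}$ given a second moment and a bias expansion [4], and central limit theorems for it are in [5]. Its adaptive version has best-case cost $\varepsilon^{-2}|\log\varepsilon|^{5/2}$ [6]. Liang, Lin, Shen and Zhang [15] recently proved a central limit theorem for CVaR at the canonical rate, assuming four moments and a three times differentiable joint density. Our first row needs two moments and no joint density. We do not improve the near-canonical VaR rates known under the stronger hypotheses.

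On the side of biased output, Glynn and Heidelberger [10] studied deletion of the initial transient in replicated runs. Glynn and Rhee [11] removed the transient by coupling, and Haji-Ali and Spence [13] treated discretization bias in nested expectations using coupled approximations. We use independent runs only. We know of no earlier result that gives the last three rows of the table.

Several of our tools come from elsewhere:

- Randomized telescoping is due to McLeish [16] and Rhee and Glynn [18]. Dorfman and Levy [7] applied it to dyadic run lengths of a Markov chain. We space the run lengths according to the bias.
- Randomly truncated Taylor series appear in [1, 3]. We use a Newton series whose sample sizes adapt to the running weight.
- Smoothing of indicators in multilevel simulation appears in [9].
- Lower bounds for adaptive quantile estimation appear in [19]. Nguyen [17] uses a threshold search similar to ours, and hidden signs at several scales in lower bounds, crediting precedents to Dewasurendra. Our signs are switched on at different times within a run.

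Section 2 describes the model and the estimators, and Section 3 gives their asymptotic properties. Section 4 shows that the budgets cannot be reduced. Section 5 treats the sharing economy model and Section 6 concludes. Proofs are in the appendices.

## 2. Risk Measures of Steady-State Mean Response

### 2.1 Formulation

Fix $\alpha\in(0,1)$. Let $F$ be the c.d.f. of $H=H(\theta)$, and put
$$v_\alpha=\inf\{t:F(t)\ge\alpha\},\qquad c_\alpha=v_\alpha+\frac{\mathbb E(H-v_\alpha)^+}{1-\alpha}.$$

A *run* at $\theta$ is a random sequence $Y_1,Y_2,\dots$ of outputs, generated in order at unit cost each. Different runs are independent given the scenarios. We summarize a run of length $n$ by the average of its second half,
$$\widehat H_n=\frac1{\lceil n/2\rceil}\sum_{n/2<j\le n}Y_j .$$
We suppose that, for some unknown function $\tau_\theta$ and all $n\ge1$,
$$\operatorname{Var}(\widehat H_n\mid\theta)\le\frac{\tau_\theta^2}{n},\qquad \big(\mathbb E[\widehat H_n\mid\theta]-H(\theta)\big)^2\le\frac{\tau_\theta^2}{\varphi(n)}. \tag{2.1}$$
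The *bias profile* $\varphi:\mathbb N\to\mathbb N\cup\{\infty\}$ is known and nondecreasing, with $\varphi(n)\ge2n$. We set $\varphi(\infty)=\infty$. Our upper bounds also hold for any other statistic of the first $n$ outputs that satisfies (2.1).

Let $\varphi^*(x)$ be the least $k\ge0$ such that the $k$th iterate $\varphi^{\circ k}(1)$ is at least $x$. Define
$$K_c=\varphi^*(N),\qquad K_v=1+\varphi^*(N)-\varphi^*(\sqrt N).$$
For $N\ge2$ we have $1\le K_v\le K_c\le\lceil\log_2N\rceil$. We consider profiles that are regular in the sense that, as $N\to\infty$,
$$1+\varphi^*(N^q)-\varphi^*(N^p)\asymp K_v\quad\text{for all fixed }0<p<q. \tag{2.2}$$
The four rows of the table correspond to the following regular profiles.

| $\varphi(n)$ | Order of $K_c$ | Order of $K_v$ |
|---|---|---|
| $\infty$ | $1$ | $1$ |
| $\max(2n,\lceil e^{bn}\rceil)$, $b>0$ | $\log^*N$ | $1$ |
| $2\lceil n^b\rceil$, $b>1$ | $\log\log N$ | $1$ |
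| $2n$ | $\log N$ | $\log N$ |

The variance bound in (2.1) holds whenever $\sup_i\sum_j|\operatorname{Cov}(Y_i,Y_j\mid\theta)|<\infty$. The second profile applies if $|\mathbb E[Y_j\mid\theta]-H(\theta)|\le C_\theta e^{-bj}$. The third applies, with $b=2$, if these deviations are summable.

### 2.2 Nested Simulation of VaR and CVaR

We are given i.i.d. scenarios $\theta_1,\dots,\theta_N$ and a budget of $\Gamma=NM$ outputs, where $M\ge1$ and $N$ is large. If $M>N$, we replace $M$ by $N$. The procedure has two parameters, $\beta>1$ and $\gamma\in(0,1]$, which are explained in Section 3. The default is $\beta=2$, $\gamma=1$. It is assembled from three components.

**Removing the transient.** For an integer $a\ge1$ and $T>a$, put $a_1=a$ and $a_{k+1}=\varphi(a_k)$. Let $J=J(a,T)$ be the number of terms $a_k$ below $T$. For $2\le k\le J$, let $\Delta_k$ be $\widehat H_{a_k}$ from one run minus the average of $\widehat H_{a_{k-1}}$ over $\lceil a_k/a_{k-1}\rceil$ runs. All these runs are fresh and are made at the same scenario. With independent $I_k\sim\mathrm{Bernoulli}(a/a_k)$, set
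$$X=\widehat H_a+\sum_{k=2}^{J}\frac{a_k}{a}\,I_k\Delta_k. \tag{2.3}$$
The term $\Delta_k$ is simulated only if $I_k=1$.

**Estimating a function of a mean.** Suppose that we can draw i.i.d. copies of a random variable. Let $g$ be smooth, let $w:\mathbb R\to[1,\infty)$ be 1-Lipschitz, and let $\nu>0$. Write $g[x_0,\dots,x_k]$ for divided differences.

The routine $\mathrm{Step}(\nu')$ tries $n=1,2,4,\dots$ in turn. At each trial it computes the average $m$ of $n$ fresh copies, and it stops as soon as $n\,w(m)^{3/2}\ge\nu'$. It then computes the average $m'$ of $n$ further copies and returns $(m,m')$.

Draw $R$ independently with $\mathbb P(R\ge k)=2^{-k}$. Starting from $D_0=W_0=1$, compute for $k=0,\dots,R$
$$(m_k,m_k')=\mathrm{Step}(8^k\nu W_k^2),\qquad D_{k+1}=D_k(m_k'-m_k),\qquad W_{k+1}=W_k\frac{m_k'-m_k}{w(m_k)},$$
and return
$$Z=\sum_{k=0}^R2^kD_k\,g[m_0,\dots,m_k]. \tag{2.4}$$

**Smoothing.** Fix an integer $r>\beta+1$ and put $\omega_j=(-1)^{j-1}\binom rj$. Smooth versions of $\mathbf 1\{x\le0\}$ and $x^+$ are
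$$\Phi(x)=\frac12-\frac1\pi\sum_{j=1}^r\omega_j\arctan\frac xj,\qquad \Psi(x)=x\,(1-\Phi(x)).$$
Let $\Phi_0=\Phi$, $\Psi_0=\Psi$ and $w_0=1$. For every $\ell\ge1$ let
$$\Phi_\ell(x)=\Phi(x)-\Phi(x/2),\qquad\Psi_\ell(x)=\Psi(x)-2\Psi(x/2),\qquad w_\ell(x)=\sqrt{1+x^2}.$$
With $y_\ell=2^{-\ell}$, these functions telescope:
$$\Phi(x/y_L)=\sum_{\ell=0}^L\Phi_\ell(x/y_\ell),\qquad y_L\Psi(x/y_L)=\sum_{\ell=0}^Ly_\ell\Psi_\ell(x/y_\ell). \tag{2.5}$$

Put $J_\ell=J(2^\ell,N^8)$, and let $g\in\{\Phi_\ell,\Psi_\ell\}$. A *replication* at level $\ell$ and threshold $t$ first picks one of the $N$ scenarios uniformly at random. It then evaluates (2.4), with $w=w_\ell$ and $\nu=J_\ell y_\ell^{-1-\gamma}$, on copies of $(X-t)/y_\ell$. Here $X$ is (2.3) at the chosen scenario, with $a=2^\ell$ and $T=N^8$.

Let $\mathcal A_\ell(g,t,B)$ be the average of the successive replications completed within a budget of $B$ outputs, or zero if none is completed.

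**The procedure.**

1. *Pilot.* Choose $L$ so that $h=2^{-L}$ satisfies $h\le(K_v^2/\Gamma)^{1/(2\beta+\gamma)}<2h$. Put $\delta_j=h^\beta(4/3)^j$, and let $j_*$ be the least $j\ge0$ with $\delta_j\ge1/\log N$. With $n=\lfloor\sqrt N/2\rfloor$, compute $\widehat H_n$ at the first $n$ scenarios. Let $t_{j_*}$ be the empirical $\alpha$-quantile of these values.

2. *VaR.* For $j=j_*,\dots,1$ compute
$$\widetilde F_j=\sum_{\ell=0}^L\mathcal A_\ell(\Phi_\ell,t_j,B_{j\ell}),\qquad B_{j\ell}=\frac{\Gamma}{12j^2(L-\ell+1)^2}.$$
Set $t_{j-1}=t_j-\delta_j/2$ if $\widetilde F_j>\alpha$, and $t_{j-1}=t_j+\delta_j/2$ otherwise. Return $\widetilde v_\alpha=t_0$.

3. *CVaR.* Choose $L'$ so that $h'=2^{-L'}$ satisfies $h'\le N^{-1/3}<2h'$. Return
$$\widetilde c_\alpha=\widetilde v_\alpha+\frac1{1-\alpha}\sum_{\ell=0}^{L'}y_\ell\,\mathcal A_\ell(\Psi_\ell,\widetilde v_\alpha,B_\ell),\qquad B_\ell=\frac\Gamma{8(\ell+1)^2}.$$

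Each stage uses at most $\Gamma/4$ outputs on every realization. The remaining quarter is reserved for the CIs.

## 3. Asymptotic Analysis of the Nested Estimators

**Assumption 3.1 (Local Assumption).** Condition (2.1) holds, and there is a constant $A\ge1$ with the following properties.

(i) $\mathbb E(H-v_\alpha)^2\le A$, and for all $y>0$,
$$\mathbb E\big[\tau_\theta^2\,\mathbf 1\{|H-v_\alpha|\le y\}\big]\le A\min(y,1)^{1-\gamma}.$$

(ii) There is a polynomial $Q$ of degree less than $\beta$, with coefficients bounded by $A$, $Q(0)=\alpha$ and $f(v_\alpha):=Q'(0)\ge1/A$, such that
$$|F(v_\alpha+u)-Q(u)|\le A|u|^\beta\quad\text{for all }u.$$

For $\gamma=1$, part (i) says only that $H$ and $\tau_\theta$ have second moments. Hence the Weak Assumption of [20] implies Assumption 3.1 with $\varphi=\infty$, $\beta=2$ and $\gamma=1$.

Their Strong Assumption bounds $f''$ and $f(t)\,\mathbb E[\operatorname{Var}(Y_1\mid\theta)\mid H=t]$. When $f(v_\alpha)>0$, it therefore allows $\beta=3$ and every $\gamma\in(0,1]$.

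All limits are taken as $N\to\infty$. The model may change with $N$, provided that $\alpha,\beta,\gamma,\varphi$ and $A$ stay fixed. In other words, the results are uniform over the class defined by Assumption 3.1. For normality and CIs of CVaR we also require $(H-v_\alpha)^2$ to be uniformly integrable along the sequence, which is automatic for a fixed model. The procedure does not use $A$.

### 3.1 Consistency

Write $H_i=H(\theta_i)$, and let $F_N$ be the empirical c.d.f. of the unobserved values $H_1,\dots,H_N$.

**Theorem 3.2 (Consistency and Representation).** *Under Assumption 3.1, for every sequence $M\ge1$,*
$$\widetilde v_\alpha=v_\alpha+\frac{\alpha-F_N(v_\alpha)}{f(v_\alpha)}+O_p\!\left(\Big(\frac{K_v^2}{NM}\Big)^{\frac\beta{2\beta+\gamma}}\right)+o_p(N^{-1/2}), \tag{3.1}$$
$$\widetilde c_\alpha=v_\alpha+\frac1{(1-\alpha)N}\sum_{i=1}^N(H_i-v_\alpha)^++O_p\!\left(\frac{K_c}{\sqrt{NM}}\right)+o_p(N^{-1/2}). \tag{3.2}$$

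The proof is in Appendix A. Note that both estimators are consistent even when $M$ stays bounded.

The orders can be understood as follows. In (2.3), the short runs are replicated until their variance matches their squared bias. Each term then contributes the same amount to the variance and the same amount to the cost, so the efficiency loss is the square of the number of terms.

The CVaR error is dominated by coarse levels, where run lengths start from 1. This gives the factor $K_c$. The VaR error is dominated by the finest level, where run lengths start from a power of $N$. This gives the factor $K_v$. At that level the relevant scenarios may have variance $h^{-\gamma}$, so the simulation error is $K_vh^{-\gamma/2}\Gamma^{-1/2}$. Our choice of $h$ balances it against the smoothing bias $h^\beta$.

### 3.2 Asymptotic Normality and Confidence Intervals

As in [20], put
$$\sigma_v=\frac{\sqrt{\alpha(1-\alpha)}}{f(v_\alpha)},\qquad\sigma_c=\frac{\sqrt{\operatorname{Var}[(H-v_\alpha)^+]}}{1-\alpha}.$$

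**Theorem 3.3 (Normality under Local Assumption).** *Let Assumption 3.1 hold.*

*(a) If $M/(K_v^2N^{\gamma/(2\beta)})\to\infty$, then $\sqrt N(\widetilde v_\alpha-v_\alpha)/\sigma_v\Rightarrow\mathcal N(0,1)$.*

*(b) If $M/K_c^2\to\infty$, then $\sqrt N(\widetilde c_\alpha-c_\alpha)/\sigma_c\Rightarrow\mathcal N(0,1)$.*

The proof is in Appendix B. Under the Weak Assumption of [20], the conditions read $N=o(M^4)$ and $M\to\infty$. Under their Strong Assumption, any fixed positive power $M=N^p$ suffices for VaR.

**Remark.** A change of estimator is needed for this result. Let $H=\theta$ be uniform on $[-\alpha,1-\alpha]$ and fix $0<a<1/2$. Let the outputs be i.i.d. Gaussian with standard deviation $|\theta|^{-a}$ for $\theta<0$, and noiseless for $\theta\ge0$. The Weak Assumption holds.

Put $\rho=M^{-1/(2+2a)}$. For $\theta\in(-\rho,0)$, the mean of $M$ outputs has standard deviation at least $\rho$. It therefore exceeds $\rho$ with probability at least $p=\mathbb P(\mathcal N(0,1)>2)$. For large $M$, its unconditional c.d.f. is thus at most $\alpha+t-p\rho$ at $t\in[0,\rho]$. So the quantile targeted by the estimator of [20] is off by at least $p\rho$. This is $o(N^{-1/2})$ only if $M\gg N^{1+a}$.

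To construct CIs, make one more run of length $m=\lfloor M/4\rfloor$ at each scenario, and call the results $\widehat H^{(i)}$. With $s=m^{-1/4}$, let
$$\widehat f=\frac{\#\{i:|\widehat H^{(i)}-\widetilde v_\alpha|\le s\}}{2sN},\qquad\widehat\sigma_v=\frac{\sqrt{\alpha(1-\alpha)}}{\widehat f}.$$
Let $\widehat\sigma_c$ be the sample standard deviation of the values $(\widehat H^{(i)}-\widetilde v_\alpha)^+/(1-\alpha)$.

**Theorem 3.4 (Asymptotic Validity of CIs).** *Let $z$ be the standard normal $(1-p/2)$-quantile. Under the respective conditions of Theorem 3.3, the intervals $\widetilde v_\alpha\pm z\widehat\sigma_v/\sqrt N$ and $\widetilde c_\alpha\pm z\widehat\sigma_c/\sqrt N$ cover $v_\alpha$ and $c_\alpha$ with probability tending to $1-p$.*

The proof is in Appendix B.

## 4. Budget Allocation

A *procedure with budget $\Gamma$* observes any prescribed finite number of i.i.d. scenarios and generates at most $\Gamma$ outputs. At each step it may start a run at any of these scenarios or extend any existing run. The choice may depend on all previous observations and on private randomness. The procedure cannot couple runs or change their initial conditions.

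**Theorem 4.1 (Necessity of the Budgets).** *Fix $\alpha,\beta,\gamma,\varphi$ and numbers $b\ge1$ and $z>0$. There is a constant $A$ such that the following holds for all large $N$. The models in both statements satisfy Assumption 3.1 with this $A$, and have $|H|\le1$ and $f(v_\alpha)=1$.*

*(a) For every procedure with budget $bK_v^2N^{1+\gamma/(2\beta)}$ and output $\bar v$, there is a model in which $\mathbb P(|\bar v-v_\alpha|\ge zN^{-1/2})\ge0.4$.*

*(b) For every procedure with budget $bK_c^2N$ and output $\bar c$, there is a model in which $\mathbb P(|\bar c-c_\alpha|\ge zN^{-1/2})\ge0.4$.*

The proof is in Appendix C.

Take $z=1/(1-\alpha)$, which bounds both $\sigma_v$ and $\sigma_c$ in these models. The limits of Theorem 3.3 would make the probabilities above asymptotically at most $\mathbb P(|\mathcal N(0,1)|\ge1)<0.32$. If a condition of Theorem 3.3 fails, its ratio is bounded by some $b$ along a subsequence, and Theorem 4.1 excludes the corresponding limit. Therefore **each condition of Theorem 3.3 is necessary and sufficient** for the existence of a procedure with that limit along every admissible sequence of models.

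The two theorems also determine the order of the optimal allocation. For an error of order $\varepsilon$, take $N=\lceil\varepsilon^{-2}\rceil$ and set $M$ equal to the threshold. The total cost of scenarios and outputs is of order
$$K_v^2\,\varepsilon^{-2-\gamma/\beta}\ \text{ for VaR},\qquad K_c^2\,\varepsilon^{-2}\ \text{ for CVaR}.$$
By Theorem 4.1, neither order can be lowered, even if scenarios are free. For a geometric transient, the optimal cost of CVaR estimation is thus of order $\varepsilon^{-2}(\log^*\varepsilon^{-1})^2$.

## 5. Sharing Economy Model

In the market model of [20], sellers wait in a queue, and a buyer who finds no seller is lost. Both arrive in independent Poisson streams. Let $\varrho$ be the ratio of the seller rate to the buyer rate. Under the Gamma posteriors of [20], $\varrho$ is a constant times a ratio of independent Gamma variables. It has a smooth positive density on $(0,\infty)$, and $\mathbb E\varrho^2<\infty$ once each rate is fitted from at least three observations.

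Start with an empty queue, and let $Y_j$ indicate that buyer $j$ is lost. The numbers $G_j$ of sellers arriving between successive buyers are i.i.d. with mean $\varrho$ and variance $s^2=\varrho(1+\varrho)$. The number of losses among the first $n$ buyers is
$$\mathcal L_n=\max_{0\le k\le n}\sum_{j\le k}(1-G_j),$$
so $H=(1-\varrho)^+$.

Since $|\mathcal L_n-nH|\le\max_{k\le n}|\sum_{j\le k}(G_j-\varrho)|$, Doob's inequality gives $\mathbb E[(\widehat H_n-H)^2\mid\theta]\le Cs^2/n$.

Kingman's inequality [14] states that a random walk with drift $-\mu<0$ and step variance $s^2$ has expected supremum at most $s^2/(2\mu)$. Apply it to the walk above if $\varrho>1$, and to the negative of its time reversal if $\varrho<1$. It gives
$$0\le\mathbb E[\mathcal L_n\mid\theta]-nH\le\frac{s^2}{2|1-\varrho|}.$$

The squared bias of $\widehat H_n$ is therefore at most
$$C\min\Big(\frac{s^2}n,\frac{s^4}{n^2(1-\varrho)^2}\Big)\le\frac{Cs^{5/2}}{|1-\varrho|^{1/2}\,n^{5/4}}.$$
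So (2.1) holds with $\varphi(n)=2\lceil n^{5/4}\rceil$ and $\tau_\theta^2=C(s^2+s^{5/2}|1-\varrho|^{-1/2})$, which is integrable.

Suppose that $v_\alpha>0$. Then $\tau_\theta$ is bounded and the density of $H$ is smooth and positive near the quantile. Assumption 3.1 thus holds for all $\beta$ and $\gamma$. We obtain valid CIs for CVaR when $M\gg(\log\log N)^2$, and for VaR when $M$ is any fixed positive power of $N$. This holds even though the posterior charges every neighborhood of critical loading.

## 6. Conclusion

Asymptotic normality in nested risk estimation needs neither a joint density nor i.i.d. inner samples. Second moments and local smoothness of the response distribution suffice. The price of an initial transient is the square of an iteration count of its bias profile, and the resulting budgets are optimal among adaptive procedures.

Our necessity statement concerns uniformity over the model class, and a particular model may need less. We have not treated the endpoint $\gamma=0$ or adaptation to an unknown bias profile. The results are asymptotic, and we have not optimized the constants or tested the procedure numerically.

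## Appendix A. Proof of Theorem 3.2

Write $v=v_\alpha$, $f=f(v_\alpha)$ and $\tau_i=\tau_{\theta_i}$. The constants $C,c>0$ depend only on $\alpha,\beta,\gamma,\varphi,r$ and $A$.

We may assume $M\le N$, because the $O_p$ terms in (3.1) and (3.2) are already $o_p(N^{-1/2})$ at $M=N$. Then $N^{-1}\le h\le N^{-c}$ for large $N$.

Assumption 3.1 gives $F(v)=\alpha$, $\mathbb E\tau_\theta^2\le A$, and $\mathbb P(|H-v|\le y)\le Cy$ for all $y>0$. Since $\varphi$ is monotone, the iterates of $a$ interlace with those of 1. Hence, for $a<T$,
$$\varphi^*(T)-\varphi^*(a)\le J(a,T)\le\varphi^*(T)-\varphi^*(a)+1. \tag{A.1}$$
Also $\varphi^*(2x)\le\varphi^*(x)+1$.

**Lemma A.1.** *Given $\theta$, the variable (2.3) satisfies $|\mathbb EX-H(\theta)|\le\tau_\theta/\sqrt T$ and $\operatorname{Var}X\le6J\tau_\theta^2/a$. Its expected cost is at most $3Ja$.*

*Proof.* The means telescope to $\mathbb E\widehat H_{a_J}$, and $\varphi(a_J)\ge T$. This gives the first bound.

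By (2.1), $\operatorname{Var}\Delta_k\le2\tau_\theta^2/a_k$. Both $\widehat H_{a_{k-1}}$ and $\widehat H_{a_k}$ have bias at most $\tau_\theta/\sqrt{a_k}$, so $\mathbb E\Delta_k^2\le6\tau_\theta^2/a_k$. Each of the $J$ independent terms of (2.3) therefore has variance at most $6\tau_\theta^2/a$.

Finally, $\Delta_k$ costs at most $3a_k$ and is simulated with probability $a/a_k$. ∎

Call $g$ *$w$-admissible* if, for some constant $C_g$,
$$|g[x_0,\dots,x_k]|\le C_g\prod_{j=0}^kw(x_j)^{-1}\quad\text{for all }k\ge1\text{ and all real }x_0,\dots,x_k. \tag{A.2}$$

**Lemma A.2.** *Let $g$ be $w$-admissible, and let the copies have mean $x$ and variance at most $\sigma^2$. Then (2.4) satisfies*
$$\mathbb EZ=g(x),\qquad\operatorname{Var}Z\le\frac{CC_g^2\sigma^2}{\nu\,w(x)^2}.$$
*The expected number of copies used is at most $C\big(1+(\nu+\sigma^2)w(x)^{-3/2}\big)$.*

*Proof.* We first analyze $\mathrm{Step}(\nu')$ for $\nu'>0$. Think of a pair $(m,m')$ as generated in advance for every dyadic $n$. For that pair, $\mathbb E[(m-x)^2+(m'-m)^2]\le3\sigma^2/n$. If the routine stops at $n$, then $w(m)^{-2}\le\min(1,(n/\nu')^{4/3})$. The returned pair thus satisfies
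$$\mathbb E\frac{(m-x)^2+(m'-m)^2}{w(m)^2}\le\sum_{n\text{ dyadic}}\frac{3\sigma^2}n\min\big(1,(n/\nu')^{4/3}\big)\le\frac{C\sigma^2}{\nu'}. \tag{A.3}$$

Next put $d=w(x)$ and $n_*=\max\{1,\nu'(d/2)^{-3/2},16\sigma^2/d^2\}$. Failure to stop at a trial $n\ge n_*$ forces $w(m)<d/2$, and hence $|m-x|>d/2$. By Chebyshev's inequality this has probability at most $1/4$, independently across trials. Since the trial sizes double, the expected number of copies used by $\mathrm{Step}(\nu')$ is at most
$$Cn_*\le C\big(1+(\nu'+\sigma^2)d^{-3/2}\big). \tag{A.4}$$
This bound also holds for $\nu'=0$.

Now define the recursion for all $k$, independently of $R$. Apply (A.3) conditionally with $\nu'=8^k\nu W_k^2$, on the event $W_k\ne0$. The factor $W_k^2$ cancels, leaving
$$\mathbb EW_{k+1}^2+\mathbb E\frac{W_k^2(m_k-x)^2}{w(m_k)^2}\le C8^{-k}\frac{\sigma^2}\nu. \tag{A.5}$$

Put $T_k=D_kg[m_0,\dots,m_k]$ and $S_k=D_kg[m_0,\dots,m_{k-1},x]$, so that $S_0=g(x)$. The recursion for divided differences gives
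$$S_k-T_k=D_k(x-m_k)\,g[m_0,\dots,m_k,x].$$
Let $e=C_g\sigma/(\sqrt\nu\,d)$. By (A.2) and (A.5), both $\|S_{k+1}\|_2$ and $\|S_k-T_k\|_2$ are at most $C8^{-k/2}e$. Hence $\|T_0-g(x)\|_2\le Ce$, and $\|T_k\|_2\le C8^{-k/2}e$ for $k\ge1$. It follows that
$$\|Z-g(x)\|_2\le\|T_0-g(x)\|_2+\sum_{k\ge1}2^{k/2}\|T_k\|_2\le Ce.$$

Given everything drawn before it, $m_k'$ has mean $x$. Therefore $\mathbb ES_{k+1}=\mathbb E(S_k-T_k)$. Since $\mathbb ES_k\to0$, we get $\mathbb EZ=\sum_k\mathbb ET_k=g(x)$.

For the cost, step $k$ is executed with probability $2^{-k}$. Its parameter is $\nu$ for $k=0$, and by (A.5) it has mean at most $C\sigma^2$ for $k\ge1$. Summing (A.4) completes the proof. ∎

**Lemma A.3.** *The functions $\Phi_\ell$ and $\Psi_\ell$ are $w_\ell$-admissible. For $\ell\ge1$ they also satisfy (A.2) with $k=0$. The kernel $\kappa=-\Phi'$ satisfies $|\kappa(u)|\le C(1+|u|)^{-r-1}$, $\int\kappa=1$, and $\int u^k\kappa(u)\,du=0$ for $1\le k<r$. Moreover, $|\Psi(x)-x^+|\le C/(1+x^2)$.*

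*Proof.* We have $\sum_j\omega_j=1$ and $\sum_j\omega_jj^k=0$ for $1\le k<r$. For $x\ne0$,
$$\Phi(x)-\mathbf 1\{x<0\}=\frac1\pi\sum_j\omega_j\arctan(j/x).$$
For $|x|>r$ this is a power series in $1/x$ with no terms of order below $r$. This gives the decay of $\kappa$ and, since $r\ge3$, the bound on $\Psi(x)-x^+$. The Fourier transform of $\kappa$ is $\sum_j\omega_je^{-j|s|}=1-(1-e^{-|s|})^r$, which gives the moments.

Since $\frac d{dx}\arctan(x/j)=\operatorname{Im}(x-\mathrm ij)^{-1}$, we have $|\Phi^{(k)}(x)|\le C(k-1)!\,(1+x^2)^{-k/2}$ for $k\ge1$. By Leibniz's rule, $|\Psi^{(k)}|\le Ck!$ for $k\ge1$. The mean value theorem for divided differences gives admissibility for $\ell=0$.

For $\ell\ge1$ we have $\Psi_\ell(x)=-x\Phi_\ell(x)$. Using $\sum_j\omega_jj=0$, we obtain
$$\Phi_\ell(x)=-\frac1\pi\sum_j\omega_j\int_j^{2j}\operatorname{Re}\frac1{x-\mathrm is}\,ds,\qquad\Psi_\ell(x)=-\frac1\pi\sum_j\omega_j\int_j^{2j}\operatorname{Im}\frac s{x-\mathrm is}\,ds.$$
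The $k$th divided difference of $(x-\mathrm is)^{-1}$ is $(-1)^k\prod_{j=0}^k(x_j-\mathrm is)^{-1}$. Since $|x-\mathrm is|\ge w_\ell(x)$ for $s\ge1$, (A.2) follows for all $k\ge0$. ∎

Put $\chi_\ell=J_\ell^2y_\ell^{-2-\gamma}$.

**Lemma A.4.** *Let $2^\ell\le N$ and $g\in\{\Phi_\ell,\Psi_\ell\}$. Let $\rho\in[y_\ell,1]$, $B>0$ and $u\ge1$ be deterministic, and let $t$ be determined by the past. The event that $\max_i\tau_i\le N$, $|t-v|\le\rho$ and*
$$\Big|\mathcal A_\ell(g,t,B)-\frac1N\sum_ig\Big(\frac{H_i-t}{y_\ell}\Big)\Big|>u^2\rho\sqrt{\chi_\ell/B}+CN^{-2}$$
*has probability at most $C/u+C\sqrt{\rho\chi_\ell/B}$.*

*Proof.* Write $y=y_\ell$. Define
$$U=1+\frac1{N\rho}\sum_i(1+\rho^\gamma\tau_i^2)\,w_1\Big(\frac{H_i-v}\rho\Big)^{-3/2}\quad\text{if }\ell\ge1, \tag{A.6}$$
and $U=1+N^{-1}\sum_i((H_i-v)^2+\tau_i^2)$ if $\ell=0$. In both cases $\mathbb EU\le C$. For $\ell\ge1$ this follows by splitting $|H-v|$ into dyadic shells:
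$$\mathbb EU\le1+\frac C\rho\sum_{k\ge0}2^{-3k/2}\big(2^k\rho+\rho^\gamma(2^k\rho)^{1-\gamma}\big)\le C.$$

Condition on the scenarios and the past, and suppose that $\max_i\tau_i\le N$ and $|t-v|\le\rho$. By Lemma A.1, the copies at scenario $i$ have a mean $x_i$ within $N^{-2}$ of $(H_i-t)/y$. Their variance is at most $6J_\ell\tau_i^2/y=6\nu y^\gamma\tau_i^2$. The function $g$ is Lipschitz by (A.2). So, by Lemma A.2, the mean $\mu$ of a replication is within $CN^{-2}$ of $N^{-1}\sum_ig((H_i-t)/y)$.

For $\ell\ge1$ we have $w_1((H_i-v)/\rho)\le w_1(x_i)+2\le3w_1(x_i)$. Lemmas A.2 and A.3 then bound the second moment of a replication by $C\rho U$. By Wald's identity and Lemmas A.1 and A.2, its expected cost is at most
$$\frac{CJ_\ell}y\,(1+\nu\rho U)\le C\rho\chi_\ell U.$$
The same two bounds hold for $\ell=0$, where $\rho=1$ and $|g(x)|\le C(1+|x|)$.

The lemma is trivial if $B<\rho\chi_\ell$. Otherwise we may decrease $u$, if necessary, so that $u^2\le B/(\rho\chi_\ell)$. This only enlarges the event, and it then suffices to prove the bound $C/u$.

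The event $U>u$ has probability at most $C/u$, so suppose that $U\le u$. Put $n=\lfloor B/(u^2\rho\chi_\ell)\rfloor\ge1$. By Markov's inequality, the first $n$ replications fit in the budget except with probability $C/u$.

The running averages $\bar Z_k$ of an infinite i.i.d. sequence of replications form a reverse martingale. Doob's inequality gives
$$\mathbb E\sup_{k\ge n}(\bar Z_k-\mu)^2\le\frac{C\rho u}n\le\frac{Cu^3\rho^2\chi_\ell}B.$$
Chebyshev's inequality completes the proof. ∎

Set $\eta=1/\log\log N$ and $\beta'=\min(\beta,2)$, and define
$$v^*=v+\frac{\alpha-F_N(v)}f,\qquad F_{N,h}(t)=\frac1N\sum_i\Phi\Big(\frac{H_i-t}h\Big).$$

**Lemma A.5.** *With probability tending to one, for all $t$ with $|t-v|\le2/\log N$,*
$$|F_{N,h}(t)-\alpha-f\cdot(t-v^*)|\le Ch^\beta+C|t-v|^{\beta'}+\eta^2N^{-1/2}.$$

*Proof.* Put $s=t-v$ and $\mathbb G(x)=(F_N-F)(v+x)-(F_N-F)(v)$. Since $F_{N,h}(t)=\int F_N(t+hu)\kappa(u)\,du$,
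$$F_{N,h}(t)=\int F(v+s+hu)\kappa(u)\,du+F_N(v)-\alpha+\int\mathbb G(s+hu)\kappa(u)\,du.$$
By Lemma A.3 the kernel reproduces $Q$. The first integral is therefore
$$Q(s)+O(|s|^\beta+h^\beta)=\alpha+fs+O(|s|^{\beta'}+h^\beta).$$
Also $fs+F_N(v)-\alpha=f\cdot(t-v^*)$.

For the last integral we use the Dvoretzky–Kiefer–Wolfowitz inequality. It implies that the empirical c.d.f. of $n$ i.i.d. points has expected uniform error at most $C/\sqrt n$. Let $N'$ be the number of $H_i$ in $(v,v+\rho]$, so that $\mathbb EN'\le CN\rho$. Applying the inequality to these points, conditionally on $N'$, gives
$$\mathbb E\sup_{0\le x\le\rho}|\mathbb G(x)|\le\frac{C\,\mathbb E\sqrt{N'}+\mathbb E|N'-\mathbb EN'|}N\le C\sqrt{\rho/N}.$$
The same bound holds for $-\rho\le x\le0$. Take $\rho=2/\log N+h|u|$ and integrate against $|\kappa|$. The supremum over $s$ of the absolute value of the last integral then has mean at most $C(N\log N)^{-1/2}$. Markov's inequality completes the proof. ∎

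**Proof of (3.1).**

*The pilot.* Put $\delta=1/\log N$. For the pilot length $n$ we have $\mathbb E(\widehat H_n-H)^2\le C/n$. Hence, for large $N$,
$$\mathbb P(\widehat H_n\le v-\delta/2)\le F(v-\delta/4)+\frac C{n\delta^2}\le\alpha-c\delta.$$
Similarly $\mathbb P(\widehat H_n\le v+\delta/2)\ge\alpha+c\delta$. By Chebyshev's inequality, $|t_{j_*}-v|\le\delta/2$ with probability tending to one.

Let $\mathcal G$ be the event that the conclusion of Lemma A.5 holds and
$$\max_i\tau_i\le N,\qquad|v^*-v|\le N^{-1/2}/\eta,\qquad|t_{j_*}-v^*|\le\delta_{j_*}.$$
Since $\mathbb P(\max_i\tau_i>N)\le A/N$ and $\mathbb E(v^*-v)^2\le C/N$, we have $\mathbb P(\mathcal G)\to1$.

*Simulation errors.* Fix a large integer $j_0$, and let $j_1$ be the least $j\ge j_0$ with $\delta_j\ge\eta N^{-1/2}$. Note that $L$ and $j_*$ are $O(\log N)$. Consider $j_1<j\le j_*$ and $0\le\ell\le L$, and put $d=L-\ell$.

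By (A.1), (2.2) and $2^L\ge N^c$, we have $J_\ell\le CK_v(1+d)$. Since $K_v\Gamma^{-1/2}\le Ch^{\beta+\gamma/2}$,
$$\sqrt{\chi_\ell/B_{j\ell}}\le Cj(1+d)^2\,2^{-\gamma d/2}\,h^\beta/y_\ell. \tag{A.7}$$
Apply Lemma A.4 at $t=t_j$ with
$$\rho=\max(y_\ell,2\delta_j/\eta^2),\qquad u=q_j^{-1/4}2^{\gamma d/8},\qquad q_j=(3/4)^j+\eta^{-2}h^{\beta-1}.$$
For large $N$ these satisfy $\rho\le1$ and $u\ge1$. Because $h^{\beta-1}\le N^{-c}$, the sum over $j$ and $\ell$ of the exceptional probabilities is at most $C(3/4)^{j_0/4}+o(1)$.

We have $\rho h^\beta/y_\ell\le2q_j\delta_j$. By (A.7), the error bounds of Lemma A.4 therefore sum over $\ell$ to at most
$$Cj\,q_j^{1/2}\delta_j+CN^{-2}\log N\le f\delta_j/8, \tag{A.8}$$
provided that $j_0$ and then $N$ are large enough.

*The search.* Work on $\mathcal G$ and outside the exceptional events. We show by downward induction that $|t_j-v^*|\le\delta_j$ for $j_1\le j\le j_*$. This holds for $j=j_*$.

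Suppose that it holds for some $j>j_1$. Then $|t_j-v|\le\min(2\delta_j/\eta^2,\,2/\log N)$. By (2.5) and (A.8), $|\widetilde F_j-F_{N,h}(t_j)|\le f\delta_j/8$. The bound of Lemma A.5 at $t_j$ is at most
$$\big(C(3/4)^{j_0}+C\eta^{-2}(\log N)^{1-\beta'}+\eta\big)\delta_j\le f\delta_j/8.$$
Consequently $|\widetilde F_j-\alpha-f\cdot(t_j-v^*)|\le f\delta_j/4$.

If $|t_j-v^*|>\delta_j/4$, the step is taken toward $v^*$, and so $|t_{j-1}-v^*|\le\delta_j/2$. Otherwise either direction gives $|t_{j-1}-v^*|\le3\delta_j/4$. Since $\delta_{j-1}=3\delta_j/4$, the induction is complete.

The remaining steps have total length at most $2\delta_{j_1}$. Thus, with probability at least $1-C(3/4)^{j_0/4}-o(1)$,
$$|\widetilde v_\alpha-v^*|\le3\delta_{j_1}\le3(4/3)^{j_0}h^\beta+4\eta N^{-1/2}.$$
As $j_0$ is arbitrarily large, (3.1) follows. ∎

**Proof of (3.2).** Since $\beta/(2\beta+\gamma)>1/3$, (3.1) gives
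$$\widetilde v_\alpha-v=o_p(N^{-1/3}). \tag{A.9}$$
We may therefore work on the event that $|\widetilde v_\alpha-v|\le h'$ and $\max_i\tau_i\le N$.

By (A.1) and (2.2), $J_\ell\le\varphi^*(N^8)+1\le CK_c$. Apply Lemma A.4 with $\rho=y_\ell$ and $u=u_02^{\ell/8}$, where $u_0\ge1$. We have $\rho\chi_\ell/B_\ell\le CN^{-1/3}\log^4N$, so the exceptional probabilities sum to at most $C/u_0+o(1)$. The error bounds, weighted by $y_\ell$, sum to at most
$$\frac{Cu_0^2K_c}{\sqrt\Gamma}\sum_\ell(\ell+1)2^{\ell/4}y_\ell^{1-\gamma/2}+CN^{-2}\le\frac{Cu_0^2K_c}{\sqrt\Gamma}+CN^{-2}.$$
By (2.5), the sum in stage 3 thus equals $N^{-1}\sum_ih'\Psi((H_i-\widetilde v_\alpha)/h')+O_p(K_c\Gamma^{-1/2})$.

By Lemma A.3, this average differs from $N^{-1}\sum_i(H_i-\widetilde v_\alpha)^+$ by at most $Ch'^2U$, where $U$ is (A.6) with $\rho=h'$. This is $O_p(N^{-2/3})$.

Finally, let $V_N(t)=t+\frac1{(1-\alpha)N}\sum_i(H_i-t)^+$. Since $\sup|F_N-F|=O_p(N^{-1/2})$, (A.9) gives
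$$V_N(\widetilde v_\alpha)-V_N(v)=\frac1{1-\alpha}\int_v^{\widetilde v_\alpha}(F_N(s)-\alpha)\,ds=O_p(N^{-2/3}).$$
Combining the three estimates proves (3.2). ∎

## Appendix B. Proofs of Theorems 3.3 and 3.4

**Proof of Theorem 3.3.** The conditions in (a) and (b) make the $O_p$ terms in (3.1) and (3.2) of order $o_p(N^{-1/2})$. The leading terms are averages of i.i.d. variables with means $v_\alpha,c_\alpha$ and variances $\sigma_v^2,\sigma_c^2$.

The summands in (3.1) are bounded, and the centered summands in (3.2) have uniformly integrable squares. Both variances are bounded away from zero. For $\sigma_c$, this is because $(H-v)^+$ vanishes with probability $\alpha$ and exceeds $c$ with probability at least $c$. The Lindeberg–Feller theorem applies. ∎

**Proof of Theorem 3.4.** Under either condition $m\to\infty$, and $N^{-1}\sum_i(\widehat H^{(i)}-H_i)^2=O_p(1/m)$.

By the triangle inequality in $\ell^2$ and (A.9), $\widehat\sigma_c$ differs by $o_p(1)$ from the sample standard deviation of the values $(H_i-v)^+/(1-\alpha)$. The weak law of large numbers gives $\widehat\sigma_c/\sigma_c\to1$ in probability.

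For $\widehat f$, fix $e\in(0,1/2)$. The fraction of indices with $|\widehat H^{(i)}-H_i|>es$ is $O_p(1/(ms^2))=o_p(s)$. Since $s\ge N^{-1/4}$, both $|\widetilde v_\alpha-v|$ and $\sup|F_N-F|$ are $o_p(s)$. Compare the count in $\widehat f$ with the counts of $H_i$ within $(1\pm2e)s$ of $v$. This gives
$$(1-2e)f-o_p(1)\le\widehat f\le(1+2e)f+o_p(1).$$
Hence $\widehat\sigma_v/\sigma_v\to1$ in probability. Theorem 3.3 and Slutsky's lemma complete the proof. ∎

## Appendix C. Proof of Theorem 4.1

In this appendix, constants do not depend on $A$, and the symbols $h$ and $\eta$ denote new parameters.

**Step 1: two models.** Let $0<h\le\min(\alpha,1-\alpha)/3$, $\tau\ge1$ and $0<\eta\le1/2$. Put
$$a_0=0,\qquad a_1=\lceil64\tau^2/h^2\rceil,\qquad a_{k+1}=\varphi(a_k)\quad(k\ge1).$$
Let $K\ge1$ satisfy $a_K\le\Gamma$, where $\Gamma$ is the budget. Set $s_k=\tau/\sqrt{a_k}$ for $1\le k\le K$. Since the $a_k$ at least double, $\sum_ks_k\le4s_1\le h/2$.

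Let $\zeta_1,\dots,\zeta_K$ be independent signs, and put $D=\sum_ks_k\zeta_k$. In model 0 the signs are fair. In model 1 they have means $e_k=\eta\sqrt{a_k/\Gamma}\le\eta$. The mean of $D$ in model 1 is
$$\epsilon=\eta K\tau/\sqrt\Gamma\le h/4.$$

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. With probability $h\int\psi$, a scenario is *hard*. It then carries signs as above and an independent variable $S$ with density proportional to $\psi(x/h)$. Its mean response is $H=S+D$, and its outputs are
$$Y_j=S+\sum_{k=1}^Ks_k\zeta_k\mathbf 1\{j>a_{k-1}/2\}+\tau\xi_j.$$
The $\xi_j$ are standard normal and independent within and across runs.

Otherwise the scenario is *easy*, and $Y_j=H$ for all $j$. On easy scenarios, $H$ has the same sub-density in both models, namely
$$\mathbf 1_{[-\alpha,1-\alpha]}(x)-\mathbb E_0\,\psi((x-D)/h)\ge0.$$

**Step 2: their risk measures.** In model 0, $H$ is uniform on $[-\alpha,1-\alpha]$, so $v_\alpha=0$. Couple the signs so that the values $D^0,D^1$ of $D$ in the two models satisfy $D^1\ge D^0$. The two c.d.f.s then satisfy
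$$F_0(x)-F_1(x)=\mathbb E\int_{x-D^1}^{x-D^0}\psi(t/h)\,dt\in[0,\epsilon],$$
with value $\epsilon$ for $|x|\le h/2$. Hence $v_\alpha=\epsilon$ in model 1, and $f(v_\alpha)=1$ in both models.

The difference $F_1^{-1}-F_0^{-1}$ is nonnegative and equals $\epsilon$ on $[\alpha,\alpha+h/4]$. Since $c_\alpha=(1-\alpha)^{-1}\int_\alpha^1F^{-1}$, the two CVaRs differ by at least $h\epsilon/4$.

**Step 3: the assumptions.** At a hard scenario, $\widehat H_n$ has variance at most $2\tau^2/n$. Its bias is at most
$$\sum_{k:\,a_{k-1}>n}s_k\le4\tau/\sqrt{\varphi(n)}.$$
So (2.1) holds with $\tau_\theta=4\tau$ on hard scenarios and $\tau_\theta=0$ on easy ones.

On hard scenarios, $H$ has sub-density at most 1 and total mass at most $4h$. Therefore
$$\mathbb E\big[\tau_\theta^2\mathbf 1\{|H-v_\alpha|\le y\}\big]\le64\tau^2\min(y,h)\le64\tau^2h^\gamma\min(y,1)^{1-\gamma}.$$

Take $Q(u)=\alpha+u$. Then $|F_0(u)-Q(u)|\le C|u|^\beta$. The difference $F_1(\epsilon+u)-F_0(u)$ vanishes for $|u|\le h/4$ and never exceeds $2\epsilon$ in absolute value. Both models thus satisfy Assumption 3.1 with
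$$A=C(1+\tau^2h^\gamma+\epsilon h^{-\beta}). \tag{C.1}$$

**Step 4: the information bound.** Suppose first that the scenario labels carry no information. Reveal to the procedure the type of every scenario, the value $H$ if it is easy, and the value $S$ if it is hard. These have the same law in both models. At a hard scenario, also reveal $\zeta_k$ just before the first output with index $j>a_k/2$ is generated there.

Each output then involves at most one unrevealed sign. The likelihood of the history therefore factorizes over the unrevealed signs. Given the history, these signs are independent, and the log-odds of $\zeta_k$ in the two models differ by
$$d_k=\log\frac{1+e_k}{1-e_k}\le3e_k.$$
We bound the Kullback–Leibler divergence between the laws of the histories by the chain rule. The choices made by the procedure contribute nothing, and neither do outputs that involve no unrevealed sign.

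*An output involving an unrevealed $\zeta_k$.* Up to a known shift, its conditional density in model $i\in\{0,1\}$ is $p_i\phi_++(1-p_i)\phi_-$. Here $\phi_\pm$ are the densities of $\mathcal N(\pm s_k,\tau^2)$, and $|p_1-p_0|\le d_k/4$. One of $p_0$ and $1-p_0$ is at least $1/2$. Bounding the divergence by the chi-square divergence, this output contributes at most
$$2(p_1-p_0)^2\big(e^{4s_k^2/\tau^2}-1\big)\le Ce_k^2/a_k=C\eta^2/\Gamma.$$
There are at most $\Gamma$ outputs.

*A revelation of $\zeta_k$.* Two Bernoulli laws whose log-odds differ by $d_k$ have divergence at most $d_k^2/8\le C\eta^2a_k/\Gamma$. If the longest run at a scenario has length $n$, then every index $k$ revealed there has $a_k<2n$. These $a_k$ sum to at most $4n$. Over all scenarios they sum to at most $4\Gamma$.

The total divergence is thus at most $C\eta^2$. By Pinsker's inequality, there is an absolute constant $\eta_0\in(0,1/2]$ such that the total variation distance is at most $0.1$ whenever $\eta\le\eta_0$.

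**Step 5: observed scenarios.** Suppose that the procedure observes $N'$ scenarios, and take an integer $m\ge20N'^2$. Let $\theta=(\theta',\theta'')$ be uniform on $[0,1)^2$. For a vector $o=(o_0,\dots,o_{m-1})\in[0,1)^m$, generate the variables of Step 1 as measurable functions of $\theta''+o_{\lfloor m\theta'\rfloor}$ modulo 1. This quantity is uniform for every $o$. So each $o$ gives a pair of models to which Steps 2 and 3 apply.

Now choose $o$ uniformly at random. Except with probability $0.05$, the indices $\lfloor m\theta_i'\rfloor$ are distinct. In that case the variables attached to the scenarios are i.i.d. and independent of the $\theta_i$, as in Step 4.

The two laws of the output, averaged over $o$, are therefore within total variation distance $0.2$. Suppose that the targets in the two models differ by at least $2x$. Then the two averaged probabilities of an error of at least $x$ sum to at least $0.8$. Hence, for one of the models and some $o$, this probability is at least $0.4$.

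**Step 6: choice of parameters.** Let $\Lambda\ge1$ be a constant to be chosen. In each case we specify $\epsilon$, which determines $\eta=\epsilon\sqrt\Gamma/(K\tau)$.

For (a), put $q=1+\gamma/(2\beta)$ and take
$$\Gamma=bK_v^2N^q,\quad h=N^{-1/(2\beta)},\quad\tau=\Lambda h^{-\gamma/2},\quad K=J(a_1,N^q),\quad\epsilon=2zN^{-1/2}.$$
Since $\beta>1$, we can fix $p$ with $(2+\gamma)/(2\beta)<p<q$. Then $a_1\le N^p$ for large $N$. By (A.1), (2.2) and $K\ge1$, we get $K\ge cK_v$ with $c$ independent of $\Lambda$. Hence $\eta\le2z\sqrt b/(c\Lambda)$.

For (b), take
$$\Gamma=bK_c^2N,\quad h=\min(\alpha,1-\alpha)/3,\quad\tau=\Lambda,\quad K=J(a_1,N),\quad\epsilon=8z/(h\sqrt N).$$
Now $a_1$ does not depend on $N$, and (A.1) gives $K\ge\max(1,K_c-\varphi^*(a_1))$. So $K\ge cK_c$ for large $N$, with $c=1/2$ if $K_c\to\infty$ and $c=1/\sup_NK_c$ otherwise. Hence $\eta\le8z\sqrt b/(ch\Lambda)$.

In both cases, choose $\Lambda$ so large that $\eta\le\eta_0$. The constant (C.1) is then bounded in $N$. By Step 2, the targets differ by at least $2zN^{-1/2}$. Step 5 completes the proof. ∎

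## References

[1] J. Blanchet, N. Chen and P. W. Glynn. Unbiased Monte Carlo computation of smooth functions of expectations via Taylor expansions. *Proceedings of the Winter Simulation Conference*, 2015.

[2] M. Broadie, Y. Du and C. C. Moallemi. Efficient risk estimation via nested sequential simulation. *Management Science* 57, 2011.

[3] N. Chopin, F. R. Crucinio and S. S. Singh. Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. arXiv:2403.20313.

[4] S. Crépey, N. Frikha and A. Louzi. A multilevel stochastic approximation algorithm for value-at-risk and expected shortfall estimation. arXiv:2304.01207.

[5] S. Crépey, N. Frikha, A. Louzi and G. Pagès. Asymptotic error analysis of multilevel stochastic approximations for the value-at-risk and expected shortfall. arXiv:2311.15333.

[6] S. Crépey, N. Frikha, A. Louzi and J. Spence. Adaptive multilevel stochastic approximation of the value-at-risk. arXiv:2408.06531.

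[7] R. Dorfman and K. Y. Levy. Adapting to mixing time in stochastic optimization with Markovian data. *ICML*, 2022.

[8] M. B. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification* 7, 2019.

[9] M. B. Giles, T. Nagapetyan and K. Ritter. Multilevel Monte Carlo approximation of distribution functions and densities. *SIAM/ASA Journal on Uncertainty Quantification* 3, 2015.

[10] P. W. Glynn and P. Heidelberger. Analysis of initial transient deletion for replicated steady-state simulations. *Operations Research Letters* 10, 1991.

[11] P. W. Glynn and C.-H. Rhee. Exact estimation for Markov chain equilibrium expectations. *Journal of Applied Probability* 51A, 2014.

[12] M. B. Gordy and S. Juneja. Nested simulation in portfolio risk measurement. *Management Science* 56, 2010.

[13] A.-L. Haji-Ali and J. Spence. Nested multilevel Monte Carlo with biased and antithetic sampling. arXiv:2308.07835.

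[14] J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika* 49, 1962.

[15] G. Liang, S. Lin, Z.-J. M. Shen and K. Zhang. Efficient nested simulation for estimating the conditional value-at-risk of a conditional expectation. arXiv:2612.06986.

[16] D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications* 17, 2011.

[17] S. P. Nguyen. Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.

[18] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research* 63, 2015.

[19] Y. Wang, T. Z. Baharav, Y. Han, J. Jiao and D. Tse. Beyond the best: estimating distribution functionals in infinite-armed bandits. *NeurIPS*, 2022.

[20] H. Zhu, T. Liu and E. Zhou. Risk quantification in stochastic simulation under input uncertainty. *ACM Transactions on Modeling and Computer Simulation* 30, 2020. arXiv:1507.06015.
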